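\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\AVaR}{AVaR}
\newcommand{\Prb}{\Pr\nolimits_{\beta}^{\pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kmax}{\overline{K}}

\title{A Short Proof of the Timeout Bound for Total Cost Markov Decision
Processes with Average Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpin, Chow, and Pavone bounded the error made when a total cost Markov
Decision Process (MDP), evaluated by average value at risk (AVaR), is
stopped after a fixed number of stages. This paper gives a short,
self-contained proof of their theorem, with the same constant and for all
randomized, history dependent policies. The proof consists of one lemma and
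one chain of inequalities. The lemma turns an arbitrary policy into a
stationary one by recording, for each state, the action taken after the most
likely repetition-free history ending there. The chain of inequalities
starts from the definition of AVaR. The argument does not need strictly
positive costs, and it also yields a smaller bound, which a ring of states
attains.
\end{abstract}

\section{Introduction}
A robot that must reach a target usually does not know how long the trip will
take. Such a task is naturally modeled by a Markov Decision Process (MDP)
whose costs add up, without discounting, until an absorbing state is entered.
When unusually expensive runs are the main concern, a policy can be judged by
the average value at risk (AVaR) of this sum. The sum is in general
unbounded, so an algorithm that tracks it on a finite grid has to cut the
process off, and one needs to know the price of doing so.

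Carpin, Chow, and Pavone answered this question in their suboptimality bound
\cite[Theorem~3]{CCP}. A timeout after stage $d$ lowers the optimal AVaR at
level $\tau$ by at most
\begin{equation}\label{eq:eps}
\varepsilon_d:=\frac{n\Kmax}{1-\tau}\,
\frac{(1-\gamma)^{\lfloor (d+1)/n\rfloor}}{\gamma}.
\end{equation}
Here $n$ is the number of states, $\Kmax$ is the largest stage cost, and
$\gamma$ is the least positive probability of a simple path to absorption
under a deterministic stationary policy. The delicate point is that the
hypothesis and the constant $\gamma$ concern \emph{stationary} policies,
whereas the optimization ranges over \emph{history dependent} ones.

This paper contributes the following.
\begin{itemize}
\item We pass from history dependent to stationary policies by one extremal
choice and a check of two cases. No layering of the state space and no dynamic
programming is needed.
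\item We deduce both sides of the suboptimality bound from one chain of
inequalities, valid for each policy separately.
\item We observe that the same proof gives better constants, and that these
are attained.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones.
Sections~\ref{sec:prelim} and~\ref{sec:form} contain the definitions, and
Section~\ref{sec:approx} contains the whole proof. The improved constants
appear in Section~\ref{sec:tight}, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
The only earlier proof of the theorem that we know is the one in \cite{CCP}.
It uses the variational formula for AVaR of Rockafellar and Uryasev \cite{RU}.
The expectation in that formula is split according to whether absorption
precedes the timeout, the parts are estimated and recombined, and a minimum
over policies is separated from a maximum over policies. The remainder is
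controlled by a geometric bound on the absorption time
\cite[Lemma~1]{CCP}. That bound rests on the claim that \emph{every} policy is
absorbed within $n$ steps with probability at least $\gamma$, which is
asserted there without a derivation. Our proof omits the variational formula,
the splitting, and the separation of extrema, and it includes a proof of the
claim.

The usual route to claims of this kind builds layers of states backwards from
the target, so that every action can lead to a lower layer; see Tseng
\cite{Tseng} and Haddad and Monmege \cite{HM}. One shows that the layers
exhaust the state space, and then estimates absorption probabilities by
induction on the layers. To obtain $\gamma$ rather than a power of the least
transition probability, one must also identify the resulting products with
paths of a stationary policy. Inequality~\eqref{eq:key} below replaces all of
these steps. Among later works on risk averse shortest paths, Ahmadi et al.\
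\cite{Ahmadi} study nested risk measures and assume that every policy can be
absorbed within a bounded number of steps. Meggendorfer \cite{Megg} proves
the existence of AVaR optimal policies for integer costs and computes them
exactly.

The ideas we use have precedents. Inequality~\eqref{eq:key} is a multiplicative
form of the triangle inequality for shortest path distances. After taking
negative logarithms, its consequence is an instance of the known fact that the
maximizing player in a shortest path game needs no memory \cite{BGHM}. Looking
at plays only until a state repeats goes back to Ehrenfeucht and Mycielski
\cite{EM}, and removing memory by following one extremal history per state is
a familiar device for games on graphs; see, e.g., \cite{Ohlmann}. Iterating an
absorption estimate over blocks of stages is standard \cite{Bertsekas}.
Finally, our comparison of quantiles is the monotone case of the known
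Lipschitz continuity of AVaR in the Wasserstein distance; see, e.g.,
\cite{PB}. What we add is the short argument obtained by adapting these
ideas to the present problem. It invokes none of the cited results.

\section{Preliminaries}\label{sec:prelim}
\subsection{Risk}
Let $Y$ be a random variable with values in $[0,\infty]$. For
$s,\tau\in(0,1)$, its value at risk and average value at risk are
\begin{align*}
\VaR_s(Y)&:=\inf\{\eta\in\mathbb{R}:\Pr[Y\le\eta]\ge s\},\\
\AVaR_\tau(Y)&:=\frac{1}{1-\tau}\int_\tau^1\VaR_s(Y)\,ds,
\end{align*}
with $\inf\emptyset=\infty$. Clearly $Z\le Y$ implies
$\VaR_s(Z)\le\VaR_s(Y)$. Also, $\VaR_s(Y)\le\eta$ holds exactly when
$s\le\Pr[Y\le\eta]$. So for uniformly distributed $s$, the variable
$\VaR_s(Y)$ has the law of $Y$, and
\begin{equation}\label{eq:mean}
\int_0^1\VaR_s(Y)\,ds=\E[Y].
\end{equation}

\subsection{Total Cost Markov Decision Processes}
The state space $X$ has $n\ge2$ elements. Each state $x$ has a finite, nonempty
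set $U(x)$ of actions. Action $u\in U(x)$ costs $c(x,u)\in[0,\Kmax]$ and leads
to state $y$ with probability $P(y|x,u)$. One state, $x_M$, is absorbing and
has zero cost.

A \emph{history} is any sequence $h=(x_0,u_0,\dots,u_{t-1},x_t)$ with $t\ge0$
and $u_i\in U(x_i)$. A \emph{policy} $\pi$ assigns to every history a
distribution on $U(x_t)$, and $\Pi$ is the set of all policies. If $\pi$ is
deterministic, $\pi(h)$ denotes the chosen action. A policy and an initial
distribution $\beta$ determine a law $\Prb$ on trajectories. The
\emph{probability of a history} is the probability, possibly zero, that the
trajectory begins with it. The \emph{total cost} is
\[
C:=\sum_{t=0}^{\infty}c(x_t,u_t).
\]

\section{Problem Formulation}\label{sec:form}
A \emph{selection} $f$ picks one action $f(x)\in U(x)$ for each state. It
defines a Markov chain $\mathcal{MC}_f$ with transition probabilities
$P(y|x,f(x))$. A \emph{path} of this chain is a sequence of states joined by
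transitions of positive probability, and its probability is the product of
these transition probabilities. A path or a history is \emph{simple} if its
states are distinct.

\begin{assumption}[Reachability]\label{ass:reach}
For every selection $f$ and every $x\ne x_M$, the chain $\mathcal{MC}_f$ has a
path from $x$ to $x_M$.
\end{assumption}

This is Assumption~2 of \cite{CCP}. That paper also assumes that the MDP is
transient, that $\beta(x_M)=0$, and that costs outside $x_M$ are strictly
positive. We do not use these further hypotheses. The problem to be
approximated is the following.

\begin{quote}
\textbf{Total cost AVaR problem} -- For fixed $\beta$ and $\tau$, and under
Assumption~\ref{ass:reach}, minimize $\AVaR^\pi_\tau(C)$ over $\pi\in\Pi$.
\end{quote}
The superscript indicates that the risk is computed under $\Prb$.

\section{Approximation Strategy}\label{sec:approx}
\subsection{Rate of absorption}
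As in \cite{CCP}, let $\gamma$ be the least probability of a simple path from
$x$ to $x_M$ in $\mathcal{MC}_f$, over all $x\ne x_M$ and all selections $f$.
Deleting cycles makes any path simple, and the minimum is over a finite set.
Hence $0<\gamma\le1$, and for all $f$ and $x\ne x_M$,
\begin{equation}\label{eq:path}
\mathcal{MC}_f\text{ has a path }x\to x_M\text{ of probability}\ge\gamma.
\end{equation}
Throughout, $0^0=1$.

\begin{lemma}[Uniform absorption]\label{lem:abs}
For every $\pi\in\Pi$, every $\beta$, and every integer $t\ge0$,
\[
\Prb[x_t\ne x_M]\le(1-\gamma)^{\lfloor t/n\rfloor}.
\]
\end{lemma}

\begin{proof}
Draw in advance, independently, the initial state and the action that $\pi$
will take after each history. This leaves the law of the trajectory unchanged,
since no history is met twice. By conditioning on the draws, we may assume that
$\pi$ is deterministic and that the initial state $x$ is fixed. The case
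$x=x_M$ is trivial, so let $x\ne x_M$.

For each state $y$, choose a most probable history $h_y$ in the finite,
nonempty set of simple histories from $x$ to $y$. Let $w(y)$ be its
probability, and define a selection by $f(y):=\pi(h_y)$. Then $w(x)=1$, and for
all states $y,z$,
\begin{equation}\label{eq:key}
w(z)\ge w(y)\,P(z|y,f(y)).
\end{equation}
Indeed, if $z$ occurs in $h_y$, cutting $h_y$ at $z$ gives a simple history of
probability at least $w(y)$. If it does not, appending $f(y),z$ to $h_y$ gives
a simple history of probability $w(y)P(z|y,f(y))$.

Applying \eqref{eq:key} along the path in \eqref{eq:path} gives
$w(x_M)\ge\gamma$. A simple history has fewer than $n$ transitions, so
$x_n=x_M$ with probability at least $\gamma$.

This holds for every deterministic policy and every initial state, and hence
for the continuation of $\pi$ after any history. Therefore, for all $j\ge0$,
\[
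\Prb[x_{j+n}\ne x_M]\le(1-\gamma)\Prb[x_j\ne x_M].
\]
Using this inequality $\lfloor t/n\rfloor$ times proves the lemma.
\end{proof}

\subsection{Surrogate problem and its error}
Fix an integer $d\ge0$. The surrogate problem of \cite{CCP} runs the MDP
unchanged through stage $d$ and sends it to $x_M$ at stage $d+1$. Its total
cost is thus the partial sum
\[
C^{[d]}:=\sum_{t=0}^{d}c(x_t,u_t)
\]
along the original trajectory.

\begin{theorem}[Suboptimality bound]\label{thm:main}
Let Assumption~\ref{ass:reach} hold, and let $\varepsilon_d$ be given by
\eqref{eq:eps}. Every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:each}
0\le\AVaR^\pi_\tau(C)-\AVaR^\pi_\tau(C^{[d]})\le\varepsilon_d.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\begin{split}
\min_\pi\AVaR^\pi_\tau(C^{[d]})&\le\min_\pi\AVaR^\pi_\tau(C)\\
&\le\min_\pi\AVaR^\pi_\tau(C^{[d]})+\varepsilon_d.
\end{split}
\end{equation}
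\end{theorem}

\begin{proof}
Fix $\pi$ and put $k:=\lfloor(d+1)/n\rfloor$. Since $C^{[d]}$ is bounded and
$C^{[d]}\le C$, the difference $\Delta(s):=\VaR_s(C)-\VaR_s(C^{[d]})$ is well
defined and nonnegative. By \eqref{eq:mean}, Lemma~\ref{lem:abs}, and
$kn\le d+1$,
\begin{equation}\label{eq:chain}
\begin{split}
0\le\int_\tau^1\Delta(s)\,ds
&\le\int_0^1\Delta(s)\,ds=\E[C-C^{[d]}]\\
&\le\Kmax\sum_{t>d}\Prb[x_t\ne x_M]\\
&\le\Kmax\sum_{t\ge kn}(1-\gamma)^{\lfloor t/n\rfloor}\\
&=n\Kmax(1-\gamma)^k/\gamma.
\end{split}
\end{equation}
Dividing by $1-\tau$ gives \eqref{eq:each}, and minimizing over $\pi$ gives
\eqref{eq:main}.
\end{proof}

Inequality~\eqref{eq:main} is the statement of \cite[Theorem~3]{CCP}.

\emph{Remark (attainment).} We wrote minima as in \cite{CCP}. The proof applies
equally to infima, and these are in fact attained. The set $\Pi$ is a countable
product of simplices, hence compact. The cost $C^{[d]}$ takes its values in a
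fixed finite set $v_1<\dots<v_r$. Each $F_i:=\Prb[C^{[d]}\le v_i]$ is a
polynomial in finitely many coordinates of $\pi$. With $F_0:=0$,
\[
\AVaR^\pi_\tau(C^{[d]})=\sum_{i=1}^r v_i\,
\frac{\max(F_i,\tau)-\max(F_{i-1},\tau)}{1-\tau},
\]
which is continuous in $\pi$. By \eqref{eq:each}, $\AVaR^\pi_\tau(C)$ is the
uniform limit of these functions as $d\to\infty$, so it is continuous too.

\section{Sharper Constants and an Example}\label{sec:tight}
This section is not needed for Theorem~\ref{thm:main}. The proof of
Lemma~\ref{lem:abs} uses $\gamma$ only through \eqref{eq:path}. We may
therefore replace it by the largest number $\gamma_*\ge\gamma$ with that
property. This amounts to taking, for each $f$ and $x$, the \emph{most} likely
simple path instead of the least likely one. Likewise, $n$ serves only as a
bound on the number of transitions in a simple history, and can be replaced by
$n-1$. The first two lines of \eqref{eq:chain} then give
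Theorem~\ref{thm:main} with $\varepsilon_d$ replaced by
\[
\varepsilon_d^*:=\frac{\Kmax}{1-\tau}\sum_{t>d}
(1-\gamma_*)^{\lfloor t/(n-1)\rfloor}\le\varepsilon_d.
\]

To see that this bound is attained, consider a robot that starts at location
$1$ and visits locations $1,\dots,n-1$ in order. Each location has a single
action, of cost $\Kmax>0$. From the last location the robot enters $x_M$ with
probability $p\in(0,1)$, and otherwise returns to location $1$. Then
$\gamma_*=p$ and
\[
\Pr[x_t\ne x_M]=(1-p)^{\lfloor t/(n-1)\rfloor},
\]
so $\E[C-C^{[d]}]=(1-\tau)\varepsilon_d^*$. Moreover,
$C^{[d]}=\min\{C,(d+1)\Kmax\}$. As soon as $(d+1)\Kmax\ge\VaR_\tau(C)$, the
function $\Delta$ vanishes on $(0,\tau]$, and the two integrals in
\eqref{eq:chain} agree. The error of the surrogate is thus exactly
$\varepsilon_d^*$ for all sufficiently large $d$.

\section{Conclusions}\label{sec:concl}
The suboptimality bound of Carpin, Chow, and Pavone follows from two
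observations. The most likely simple histories of a deterministic policy define
a selection, to which the reachability assumption applies directly. Truncating
a cost lowers its AVaR by at most $1/(1-\tau)$ times the expected amount
removed. Because the resulting estimate holds for each policy, any optimal
policy of the surrogate, continued arbitrarily after the timeout, is within
$\varepsilon_d^*$ of optimal for the original problem.

\end{document}
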